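# Zero-sum Polymatrix Markov Games over an Infinite Horizon: PPAD-Hardness for Arbitrary Policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zero-sum polymatrix Markov games with switching control are among the few multi-player Markov games regarded as tractable. Kalogiannis and Panageas (2023) compute their approximate Nash equilibria by cutting the game at its effective horizon. The known hardness results for this class concern stationary policies, and the usual remedy is to let policies depend on time or on history. We show that the difficulty survives this remedy. With no restriction on the policies, it is PPAD-hard to compute even the first moves of (a) an $\epsilon$-subgame-perfect equilibrium, for inverse-polynomial $\epsilon$ and $1-\gamma$; (b) an exact Nash equilibrium, for any fixed discount factor $\gamma$; or (c) an $\epsilon$-Nash equilibrium, when $\gamma$ and $\epsilon$ are written in binary. Every finite-horizon truncation of the hard games can be solved in time polynomial in its size and horizon. We complement this with an algorithm for $\epsilon$-subgame-perfect equilibria. It runs in polynomial time, for any number of players, if few players control transitions or if $\gamma$ and $\epsilon$ are fixed.

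## 1 Introduction

Markov games (Shapley, 1953) are the standard model of multi-agent reinforcement learning. Their Nash equilibria are hard to compute even when there is one state (Daskalakis, Goldberg and Papadimitriou, 2009), so much of the theory looks for structure that makes the problem tractable.

Kalogiannis and Panageas (2023) identified such a structure. At each state the players interact in pairs and their rewards sum to zero. One player, who may change with the state, controls the transition. In these games, Markov coarse correlated equilibria collapse to Nash equilibria, and the finite-horizon problem is solved by a sequence of linear programs.

The infinite-horizon result is less complete. It solves the first $\tilde O(1/(1-\gamma))$ steps and leaves the rest of the play unspecified. The resulting policy is an approximate equilibrium when viewed from the start, but players who follow it eventually reach a point where it gives them no reason to continue. Stationary equilibria can be chosen to avoid this defect, but they are PPAD-hard to compute (Park, Zhang and Ozdaglar, 2023).

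Between these two options lie all policies that use a clock, a memory, or threats. In repeated games, such policies can turn a hard equilibrium problem into an easy one (Littman and Stone, 2005). This leads to our question:

> *If every policy is allowed, can we efficiently find an equilibrium of a zero-sum polymatrix Markov game that holds throughout the infinite play?* $\quad(\star)$

**Our results.** The answer is negative unless PPAD problems can be solved in polynomial time. Backward induction gives an $\epsilon$-Nash equilibrium in time polynomial in the size of the game, $1/(1-\gamma)$ and $\log(1/\epsilon)$. Theorem 3.1 shows that three natural improvements of this guarantee are PPAD-hard:

- making the equilibrium subgame perfect, even at inverse-polynomial accuracy;
- making it exact, even for $\gamma=1/2$;
- replacing $1/(1-\gamma)$ by its logarithm in the running time.

The theorem allows arbitrary history-dependent policies and asks only for their first moves. It therefore applies to every representation of policies that can be evaluated efficiently. The hard games have deterministic transitions and at most three actions per player.

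Theorem 3.2 identifies what the first of these results depends on. Let $n_c$ be the number of players who control some state, and let $H$ be the effective horizon. We compute an $\epsilon$-subgame-perfect equilibrium in time exponential only in $\min\{n_c,H\}$, up to logarithmic factors. In particular, single-controller games have a fully polynomial approximation scheme, whereas switching-control games are PPAD-hard.

**Technical overview.** Reductions for stationary equilibria use the fact that a stationary equilibrium is a fixed point. Two things go wrong for general policies.

First, there is no fixed-point equation. Behavior today is determined by behavior tomorrow, so an equilibrium only provides a long orbit of a map, with the start of the game at its end. We construct a Lipschitz map for which the last point of *every* sufficiently long approximate orbit reveals a solution of a PPAD-complete problem. Orbits can linger near unstable fixed points and then leave them, so the map has a register that remembers which fixed point was left.

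Second, history-dependent policies can reward and punish. They can also use observed random actions as lotteries over continuations, which would average away the encoded computation. In our game, players take turns deciding whether to quit. A regulator keeps each quitting probability between two small numbers $\mu$ and $2\mu$. A weighted sum of payoffs shows that every player is held near her security level, which leaves almost no room for threats. It also shows that the play is concentrated on a single history, along which the quitting probabilities must follow the orbit.

### 1.1 Importance of unrestricted policies

A lower bound for stationary policies can be blamed on the choice of policy class. Changing the class is indeed how the literature has obtained its positive results for infinite-horizon games. A lower bound for all policies describes the game itself.

Our lower bound also has a different source from the familiar ones. General Markov games are hard because a single state can contain a hard normal-form game. Here every stage game met in backward induction is a linear program. The hardness comes from requiring incentives to remain consistent far into the future.

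### 1.2 Related work

Cai, Candogan, Daskalakis and Papadimitriou (2016) solved zero-sum polymatrix normal-form games by linear programming. Kalogiannis and Panageas (2023) and Park, Zhang and Ozdaglar (2023) extended the model to Markov games. Ma (2026) studies policy dynamics for its finite-horizon version.

Hardness of stationary equilibria was proved by Daskalakis, Golowich and Zhang (2023) and by Jin, Muthukumar and Sidford (2023). Later work treats perfect information (Hansen and Nie, 2025) and coarse correlated equilibria with a single controller (Farina, Kontogiannis, Panageas and Pollatos, 2026). All these reductions use stationarity. Daskalakis, Golowich and Zhang remark that perfect nonstationary coarse correlated equilibria are easy to compute. This is true when perfection is required for a bounded number of steps. Corollary 3.7 shows that the problem is hard when it is required at all steps.

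For history-dependent policies, the closest lower bound is that of Borgs et al. (2010) for repeated games. They also neutralize threats by holding players at their security levels, but their hardness comes from a hard one-shot game. We know of no earlier lower bound for unrestricted policies in a class whose finite-horizon games are solvable in polynomial time.

Our algorithm builds a self-generating set in the sense of Abreu, Pearce and Stacchetti (1990). Closing a cycle in a discretized payoff space goes back to the work of Solan and Vieille (2001) on quitting games. Gan and Majumdar (2025) iterate on value sets to compute correlated equilibria, with an improved dependence on the number of players in turn-based games.

The map in Appendix A adapts the counterflow construction of Hirsch, Papadimitriou and Vavasis (1989); see also Rubinstein (2018). We implement it with the purification and majority technique of Deligkas, Fearnley, Hollender and Melissourgos (2022). We also use the hardness of End-of-Line without cycles, which is Theorem 6 of arXiv:2612.45146. Papadimitriou and Vishnoi (2016) study the related problem of finding limit cycles.

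## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$. All norms are $\ell_\infty$ norms, and $\operatorname{clip}$ denotes projection onto $[0,1]$.

### 2.1 Markov games

A game has $n$ players, a finite state space $\mathcal S$, an initial state $s_1$, finite action sets $\mathcal A_k$, rewards $r_k(s,\boldsymbol a)\in[-1,1]$, a transition kernel $\mathbb P$, and a discount factor $\gamma\in(0,1)$. Put $G=1/(1-\gamma)$.

**Policies and value functions.** A *history* $h=(s_1,\boldsymbol a_1,\dots,\boldsymbol a_{t-1},s_t)$ lists all past states and joint actions, and is observed by everyone. A *policy* $\pi_k$ is any map from histories to distributions over $\mathcal A_k$. Players randomize independently, and there is no external correlation device.

Fix a profile $\boldsymbol\pi$. Let $h^t$ be the random history $t$ steps after $h$. Let $V_k(h)$ be the expected discounted reward of player $k$ from $h$ onward, with discounting starting at $h$. Let $Q_k(h,a)$ be the same quantity when she first plays $a$ and then follows $\pi_k$.

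**Best responses.** Let $V_k^\dagger(h)$ be the supremum of her value at $h$ over all her policies. Her *gap* is $g_k(h)=V_k^\dagger(h)-V_k(h)$. The gap is the average of the nonnegative numbers $V_k^\dagger(h)-Q_k(h,a)$ under $\pi_k(\cdot\mid h)$. Hence, for every action $a$,

$$\pi_k(a\mid h)\,\bigl(V_k^\dagger(h)-Q_k(h,a)\bigr)\le g_k(h).\tag{1}$$

**Equilibrium notions.**

**Definition 2.1 (NE and SPE).** A profile is an *$\epsilon$-Nash equilibrium* ($\epsilon$-NE) if $g_k(s_1)\le\epsilon$ for all $k$. It is an *$\epsilon$-subgame-perfect equilibrium* ($\epsilon$-SPE) if $g_k(h)\le\epsilon$ for all $k$ and $h$. An equilibrium is *exact* if $\epsilon=0$.

An exact SPE always exists (Fink, 1964). Since a policy is an infinite object, our lower bounds concern the following weak task.

**Definition 2.2 (Opening problem).** Fix a kind of equilibrium. The input is a game, a history $h$ and a precision $\alpha>0$. The task is to output, to within $\alpha$, the action probabilities that some one equilibrium of that kind prescribes at $h$ and at its prefixes.

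We call the problem PPAD-hard if End-of-Line instances can be mapped to inputs so that every valid output yields a solution, with both steps taking polynomial time.

### 2.2 Our setting

We use the assumptions of Kalogiannis and Panageas (2023).

**Assumption 1 (Zero-sum polymatrix rewards).** At every state, $r_k(s,\boldsymbol a)=\sum_{j\ne k}r_{kj}(s,a_k,a_j)$ and $\sum_k r_k(s,\boldsymbol a)=0$.

**Assumption 2 (Switching control).** Each state $s$ has a *controller*, and $\mathbb P(\cdot\mid s,\boldsymbol a)$ depends only on her action.

The input $\Gamma$ lists the pairwise reward tables and the controllers' transition probabilities as rational numbers. We use the theorem of Cai et al. (2016) that an exact Nash equilibrium of a one-shot game satisfying Assumption 1 can be computed in polynomial time.

## 3 Main results

**Theorem 3.1 (Hardness for arbitrary policies).** *Consider games satisfying Assumptions 1 and 2, with deterministic transitions and at most three actions per player. The opening problem is PPAD-hard for each of the following:*

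*(a) $\epsilon$-SPE, with $1/\epsilon$, $1/(1-\gamma)$ and $1/\alpha$ bounded by a polynomial in the size of the game;*

*(b) exact NE, for any fixed rational $\gamma\in(0,1)$ and polynomially bounded $1/\alpha$;*

*(c) $\epsilon$-NE, with $\gamma$, $\epsilon$ and $\alpha$ written in binary.*

We first prove the complementary upper bound. It shows that any proof of part (a) needs many controllers and a long effective horizon.

### 3.1 Warm-up: few controllers or a short effective horizon

**Theorem 3.2 (Computing an SPE).** *Let $\Gamma$ satisfy Assumptions 1 and 2, and let $n_c$ be the number of players who control some state. For $\epsilon\in(0,1)$, put $H=\lceil G\ln(6G^2/\epsilon)\rceil$ and $d=\min\{n_c,H\}$. A finite-memory $\epsilon$-SPE can be computed in time*

$$\operatorname{poly}(|\Gamma|)\cdot(2n_cG/\epsilon)^{O(d)}.$$

**Proof.** Put $\delta=\epsilon/(6G^2)$, so that $\gamma^H\le\delta$, and let $v_0=0$. For $i\ge1$ and each state $s$, let $\boldsymbol p_i(s)$ be an exact equilibrium of the one-shot game with payoffs

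$$r_k(s,\boldsymbol a)+\gamma\sum_{s'}\mathbb P(s'\mid s,\boldsymbol a)\,v_{i-1,k}(s').\tag{2}$$

Let $v_{i,k}(s)\in[-G,G]$ be its payoff to player $k$, rounded toward zero to a multiple of $\delta$.

This equilibrium can be found in polynomial time. For a non-controller, the second term of (2) is independent of her action and can be dropped. For the controller, it depends on her action alone and can be charged to an extra player with one action. The resulting game satisfies Assumption 1.

A *signature of index $i$* is a triple $(s,I,(v_{i,k}(s))_{k\in I})$, where $I$ is a set of $d$ controllers. The number of possible signatures is at most

$$K=|\mathcal S|\,n_c^d\,\lceil 2G/\delta+1\rceil^d .$$

For $0\le i\le K$, let $\Sigma_i$ be the set of signatures with index in $\{i,\dots,K\}$. These $K+1$ sets are nonempty and nested, so $\Sigma_{\tau-1}=\Sigma_\tau$ for some $\tau\in[K]$.

The policy keeps a counter $i\in\{\tau,\dots,K\}$, initially $K$, and plays $\boldsymbol p_i(s)$ at state $s$. On moving to $s'$, it decreases the counter if $i>\tau$. If $i=\tau$, it takes a set $I$ of $d$ controllers containing those of the last $H$ states up to and including $s$. It then resets the counter to some $j\in\{\tau,\dots,K\}$ with

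$$v_{j,k}(s')=v_{\tau-1,k}(s')\qquad\text{for all }k\in I.$$

Such a $j$ exists because $\Sigma_{\tau-1}=\Sigma_\tau$. Both choices follow a fixed rule, so the policy depends only on the sequence of states.

Consider a one-step deviation at a history $h$. A non-controller cannot affect the sequence of states, so she gains nothing. Now let $k$ be the controller at $h$. For any history, let $\hat v_k$ be $v_{i,k}$ evaluated at its counter and state.

Player $k$ belongs to every set $I$ used in the next $H$ transitions. Thus $\hat v_k(h^1)$ is the continuation value used in (2) at $h$. Moreover, $\hat v_k$ satisfies the Bellman equation of the policy, up to $\delta$, at $h^1,\dots,h^{H-1}$. It follows that

$$|V_k(h^1)-\hat v_k(h^1)|\le\delta G+2G\gamma^{H-1}.$$

Hence $Q_k(h,a)$ is within $3\delta G$ of her expected payoff from $a$ in (2), and she gains at most $6\delta G$. Summing the discounted one-step gains bounds every gap by $6\delta G^2=\epsilon$. The running time is polynomial in $|\Gamma|$ and $K$. $\square$

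For fixed $n_c$, the running time is polynomial in $|\Gamma|$, $G$ and $1/\epsilon$. For fixed $\gamma$ and $\epsilon$, it is polynomial in $|\Gamma|$.

### 3.2 Periodic threshold systems

We now turn to Theorem 3.1. Our reduction starts from a system of constraints in which each variable is determined by later ones.

**Definition 3.3.** A *threshold system of period $M$* consists of affine functions

$$\ell_\tau(u)=b_\tau+\sum_{j=1}^{M-1}c_{\tau,j}\,u_{\tau+j},\qquad\tau\ge1.$$

The coefficients are rational, are $M$-periodic in $\tau$, and satisfy $|b_\tau|+\sum_j|c_{\tau,j}|\le1$. A *$\xi$-run of length $T$* is a vector $u\in[0,1]^{T+M}$ such that, for every $\tau\le T$,

$$\ell_\tau(u)\ge\xi\ \Rightarrow\ u_\tau\ge1-\xi,\qquad\quad \ell_\tau(u)\le-\xi\ \Rightarrow\ u_\tau\le\xi.$$

A run need not be periodic, and its last $M$ entries are unconstrained. One can therefore construct a run backward in about $T$ steps. The next theorem, proved in Appendix A, rules out a shortcut.

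**Theorem 3.4 (The start of a long run is hard).** *There is an absolute rational constant $\xi\in(0,1)$ for which the following problem is PPAD-hard. Given a threshold system and an integer $T$ in binary, find the first $M$ entries of some $\xi$-run of length $T$.*

### 3.3 A regulated quitting game

Fix a threshold system, a discount factor $\gamma$, and a rational $0<\mu\le\xi/(60M)$. Define

$$\theta=\frac{\mu^3}{12MG},\qquad \lambda=\theta\gamma^M,\qquad \hat b_s=b_s-\sum_jc_{s,j}.$$

**Players.** There are $M$ *quitters*, numbered $1,\dots,M$, with actions $\{0,1\}$. There is a *regulator* $Z$ with actions $\{-1,0,1\}$, and a *bank* with one action.

**Transition probabilities.** The states are $1,\dots,M$ and an absorbing state $\bot$. Play starts at state $1$, and quitter $s$ controls state $s$. If she plays $1$, she *quits* and the game moves to $\bot$. Otherwise it moves to $s+1$, modulo $M$. The other quitters are *idle* at $s$.

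**Reward functions.** All rewards at $\bot$ are zero. At state $s$,

$$\begin{aligned}
r_Z&=a_Za_s-2\mu\,\mathbf 1[a_Z=1]+\mu\,\mathbf 1[a_Z=-1],\\
r_s&=(1-a_s)\,(a_Z-\lambda\mu\hat b_s),\\
r_k&=-a_k-\theta\gamma^{M-j}c_{k,j}\,a_s\qquad(k\ne s),
\end{aligned}$$

where $j\in[M-1]$ satisfies $s\equiv k+j\pmod M$. The bank receives minus the sum of these rewards.

The only products of actions are $a_Za_s$ and $-a_sa_Z$, and they cancel. The bank's reward is therefore a sum of functions of single actions, so Assumption 1 holds. Assumption 2 holds by construction.

The rewards of the quitters and the regulator lie in $[-2,2]$. Dividing all rewards by $2M+2$ puts the game in the range of Section 2 and only rescales $\epsilon$. We work with the unscaled rewards.

### 3.4 Consequences of small gaps

Fix an arbitrary profile. Put

$$g(h)=\sum_kg_k(h),\qquad R(h)=\sum_{t\ge0}\gamma^t\,\mathbb E\,g(h^t),$$

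where the first sum ranges over all players. The bank's gap is zero. For every $t$, we have

$$g(h)\le R(h),\qquad \gamma^t\,\mathbb E R(h^t)\le R(h).$$

At a history $h$ in state $s\ne\bot$, we use the following notation:

- $x$ is the probability that the controller quits;
- $z^\pm$ is the probability that $a_Z=\pm1$, and $\zeta=z^+-z^-$;
- $q$ is the expected number of idle quitters who play $1$;
- $\nu=z^++z^-+q$.

Finally, set $\omega=3\theta MG=\mu^3/4$ and $C=16G/\mu^3$.

**Lemma 3.5.** *The following hold at every history $h$ in a state $s\neq\bot$.*

*(i) If $R(h)\le\mu^3/8$, then $\nu\le\mu^2$ and $\mu-\mu^3\le x\le2\mu+\mu^3$.*

*(ii) $|V_s(h)|\le CR(h)$.*

*(iii) Each idle quitter plays $1$ with probability at most $2CR(h)$.*

*(iv) $z^+(2\mu-x-\omega)\le3R(h)$ and $z^-(x-\mu-\omega)\le3R(h)$.*

**Proof.** We begin with what each player can secure. The terms involving $\theta$ or $\lambda$ contribute at most $\theta$ in absolute value to a quitter's reward in each step. A quitter can play $0$ until her own state and then quit. The controller can quit at once, or continue once and quit at her next turn. The regulator can choose any action now and play $0$ afterward. Therefore, for every quitter $k$,

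$$V_k^\dagger(h)\ge-\theta M,\qquad V_s^\dagger(h)\ge\max\{0,\zeta-\theta M\},\qquad V_Z^\dagger(h)\ge\max\{0,x-2\mu,\mu-x\}.\tag{3}$$

Quitting gives the controller exactly $0$. So (1) and (3) imply

$$xV_s^\dagger(h)\le g(h),\qquad x\zeta\le\theta M+g(h).\tag{4}$$

Now add the regulator's reward to $3\mu/2$ times the total reward of the quitters. The expectation of this sum at $h$ is at most

$$\begin{aligned}
&x\zeta-2\mu z^++\mu z^-+\tfrac{3\mu}2\bigl((1-x)\zeta-q+\theta M\bigr)\\
&\quad=\bigl(1-\tfrac{3\mu}2\bigr)x\zeta-\tfrac\mu2(z^++z^-)-\tfrac{3\mu}2q+\tfrac{3\mu}2\theta M\\
&\quad\le2\theta M+g(h)-\tfrac\mu2\nu .
\end{aligned}$$

Sum this inequality along the play from $h$, keeping the term in $\nu$ only at the first step. This gives

$$V_Z(h)+\tfrac{3\mu}2\sum_{k=1}^MV_k(h)\le2\theta MG+R(h)-\tfrac\mu2\nu .$$

By (3), $V_k(h)\ge-\theta M-g_k(h)$. Using $3\mu M/2\le1$ and adding $g_Z(h)$ to both sides, we obtain

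$$V_Z^\dagger(h)+\tfrac\mu2\nu\le\omega+2R(h).\tag{5}$$

*Proof of (i).* Under the hypothesis, the right side of (5) is at most $\mu^3/2$. Combine this with the last bound in (3).

*Proof of (ii).* If $R(h)\le\mu^3/8$, then $x\ge\mu/2$ by (i). By (3) and (4), $-g(h)\le V_s(h)\le2g(h)/\mu$. If instead $R(h)>\mu^3/8$, then $|V_s(h)|\le2G\le CR(h)$.

*Proof of (iii).* An idle quitter $k$ earns at most $\theta$ per step until her next turn. Applying (ii) at that turn shows that $V_k\le\theta M+CR$ at every history. If she plays $1$ at $h$ with probability $p$, then

$$p\,Q_k(h,1)\le p\,(-1+\theta+\theta M)+CR(h).$$

By (1) and (3), $p\,(1-\theta-2\theta M)\le(C+1)R(h)$. Hence $p\le2CR(h)$.

*Proof of (iv).* By (5), $V_Z\le\omega+2R$ at every history, and this is trivial at $\bot$. Thus

$$z^+Q_Z(h,1)\le z^+(x-2\mu+\omega)+2R(h).$$

By (1) and $V_Z^\dagger(h)\ge0$, the left side is at least $-g(h)$. This proves the first inequality. The second follows in the same way from the action $-1$, whose expected reward is $\mu-x$. $\square$

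Let $h_\tau$ be the *quiet history* at step $\tau$, in which the quitters and the regulator have always played $0$. Let $x_\tau$ be the quitting probability at $h_\tau$, and define

$$u_\tau=\operatorname{clip}(x_\tau/\mu-1),\qquad \eta=\frac{\lambda\mu^5}{64G}.$$

Since $\eta\le\mu^3/8$, Lemma 3.5(i) gives

$$R(h_\tau)\le\eta\quad\Longrightarrow\quad \Pr[\,h_{\tau+1}\mid h_\tau\,]\ge1-3\mu.\tag{6}$$

**Lemma 3.6 (The quiet history follows a run).** *If $R(h_\tau)\le\eta$ for all $\tau\le T+M$, then $(u_1,\dots,u_{T+M})$ is a $(\xi/2)$-run of length $T$.*

**Proof.** Fix $\tau\le T$. Let $s$ be the state of $h_\tau$, and let $x$, $z^\pm$ and $\zeta$ refer to this history. For $j\in[M-1]$, let $P_j$ be the probability, starting from $h_\tau$, that the game enters $\bot$ through a quit at step $\tau+j$.

Expanding the controller's value over one cycle gives

$$V_s(h_\tau)=(1-x)(\zeta-\lambda\mu\hat b_s)-\lambda\sum_jc_{s,j}P_j-E_1+E_2 .$$

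Here $E_1$ is her expected discounted cost from playing $1$ while idle, and $E_2$ is her expected discounted value after $M$ steps. At that time the state is $s$ or $\bot$. Lemma 3.5(ii) and (iii) give

$$|V_s(h_\tau)|\le C\eta,\qquad |E_2|\le C\eta,\qquad 0\le E_1\le2MC\eta.$$

These three terms total at most $4MC\eta=M\lambda\mu^2$.

We next estimate $P_j$. By (6), the play stays quiet until step $\tau+j$ with probability at least $1-3M\mu$. By Lemma 3.5(i), it leaves the quiet history before that step without entering $\bot$ with probability at most $M\mu^2$. The same lemma gives $x_{\tau+j}\le3\mu$ and $|x_{\tau+j}-\mu(1+u_{\tau+j})|\le\mu^3$. Consequently,

$$|P_j-\mu(1+u_{\tau+j})|\le9M\mu^2+M\mu^2+\mu^3\le11M\mu^2.$$

Now $\hat b_s+\sum_jc_{s,j}(1+u_{\tau+j})=\ell_\tau(u)$ and $|x\lambda\mu\hat b_s|\le3\lambda\mu^2$. Substituting these into the expansion yields

$$\bigl|(1-x)\zeta-\lambda\mu\,\ell_\tau(u)\bigr|\le15M\lambda\mu^2\le\lambda\mu\xi/4 .$$

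If $\ell_\tau(u)\ge\xi/2$, then $z^+\ge\lambda\mu\xi/4$. Lemma 3.5(iv) then gives

$$2\mu-x\le\omega+\frac{12\eta}{\lambda\mu\xi}\le\mu^3,$$

so $u_\tau\ge1-\mu^2\ge1-\xi/2$. If $\ell_\tau(u)\le-\xi/2$, then $z^-\ge\lambda\mu\xi/4$. The other half of Lemma 3.5(iv) gives $x-\mu\le\mu^3$, so $u_\tau\le\xi/2$. $\square$

### 3.5 Hardness of subgame-perfect and Nash equilibria

**Proof of Theorem 3.1.** Take an instance from Theorem 3.4 and build the game of Section 3.3. Ask for the opening along $h_M$ with precision $\alpha=\mu\xi/2$. An answer determines $u_1,\dots,u_M$ to within $\xi/2$.

Changing entries of a $(\xi/2)$-run by at most $\xi/2$, within $[0,1]$, leaves a $\xi$-run. By Lemma 3.6, it therefore suffices to choose the parameters so that every equilibrium of the required kind satisfies

$$R(h_\tau)\le\eta\qquad\text{for all }\tau\le L:=T+M.$$

*(a)* Take $\gamma=1-1/(2M)$, $\mu=\xi/(60M)$ and $\epsilon=\eta/((M+1)G)$. Since $\gamma^M\ge1/2$, the numbers $1-\gamma$, $\alpha$ and $\epsilon$ are all inverse polynomial in $M$. In an $\epsilon$-SPE, $g\le(M+1)\epsilon$ at every history. Hence $R\le\eta$ at every history.

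*(b)* Keep the given $\gamma$ and take $\mu=\xi/(60M)$. All rewards have polynomial bit length. In an exact NE, every history reached with positive probability has $g=0$, since otherwise some player could profitably deviate from that history onward. Such histories therefore also have $R=0$. By (6) and induction, every quiet history is reached with positive probability.

*(c)* Take $\gamma=1-1/(2L)$ and $\mu=\xi/(60L)$. In an $\epsilon$-NE, a player can follow her policy for $t$ steps and then switch to an arbitrarily good response. Thus the $t$-th term of $R(h_1)$ is at most $(M+1)\epsilon$. It is also at most $4(M+1)G\gamma^t$. Bounding each term by the geometric mean of these two estimates gives

$$R(h_1)\le2(M+1)\sqrt{\epsilon G}\,\sum_{t\ge0}\gamma^{t/2}\le4(M+1)G\sqrt{\epsilon G}.$$

Choose $\epsilon$ so that this is at most $\eta/4$. All parameters have polynomial bit length.

Suppose the desired bound holds before step $\tau\le L$. By (6), $h_\tau$ is reached with probability at least $(1-3\mu)^L\ge1/2$. Also $\gamma^{\tau-1}\ge1/2$. Hence $R(h_\tau)\le4R(h_1)\le\eta$, which completes the induction. $\square$

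The choice of $\epsilon$ in part (a) also works for any fixed $\gamma$, in which case $\epsilon$ is exponentially small. So $\epsilon$-SPE is PPAD-hard for fixed $\gamma$ when $\epsilon$ is written in binary.

**Computational implications.** Equilibrium collapse transfers the lower bound to correlated Markov policies. Call a time-dependent correlated Markov policy an *$\epsilon$-perfect CCE* if, from every time and state, no player gains more than $\epsilon$ by switching to an independent policy.

**Corollary 3.7.** *In the parameter range of Theorem 3.1(a), it is PPAD-hard to compute the players' marginal action probabilities in the first $|\mathcal S|$ steps of an $\epsilon$-perfect CCE.*

**Proof.** We apply the collapse argument of Kalogiannis and Panageas (2023) at every time and state. By Assumptions 1 and 2, a deviator's rewards and transitions depend only on the other players' marginals. Replacing the policy by the product of its marginals therefore preserves all best-response values. The players' values sum to zero under both policies, so the sum of the gaps is also preserved. The product is thus an $n\epsilon$-SPE, and Theorem 3.1(a) applies. $\square$

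## 4 Conclusion and open problems

In zero-sum polymatrix Markov games with switching control, truncation gives approximate Nash equilibria efficiently. We have shown that obtaining subgame perfection, exactness, or polylogarithmic dependence on $1/(1-\gamma)$ is PPAD-hard, however the policies depend on history. Approximate subgame perfection becomes tractable when the number of controllers or the effective horizon is bounded.

**Open problems.**

- Our proof relies on the absence of an external source of public randomness. Does Theorem 3.1 hold when the players observe a fresh public random signal at every step?
- The regulator moves simultaneously with the controller. Does part (a) hold for turn-based games?
- With a fixed number of controllers, can an $\epsilon$-SPE be computed in time polynomial in $|\Gamma|$, $G$ and $\log(1/\epsilon)$?

## A Missing statements and proofs

### A.1 End-of-Line without cycles

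An End-of-Line instance describes, by successor and predecessor circuits, a directed graph on $\{0,\dots,N-1\}$ with all in-degrees and out-degrees at most one. Vertex $0$ has an outgoing edge and no incoming edge. A *solution* is any other vertex whose in-degree and out-degree differ. This is the defining complete problem of PPAD (Papadimitriou, 1994).

The acyclicity in the next lemma is known (arXiv:2612.45146, Theorem 6). We include a short proof for completeness.

**Lemma A.1.** *End-of-Line reduces to instances that have no cycles and have an efficiently computable proper two-coloring.*

**Proof.** Create vertices $(+,v,c)$ with $c\in\{0,\dots,N\}$, and vertices $(-,v,c)$ with $c\in\{0,\dots,N-1\}$. For every original edge $u\to v$ and every counter value $c$ that is not a solution, add

$$(+,u,c)\to(+,v,\,c+1\bmod(N+1)),\qquad(-,v,c)\to(-,u,\,c+1\bmod N).$$

The second edge is added only for $c<N$, and the value $N$ is not a solution. Also add $(-,0,c)\to(+,0,c)$ for every $c<N$.

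All degrees are at most one, and $(+,0,N)$ is the new known source. Any other vertex $(\pm,v,c)$ has equal degrees unless $v$, $c$, or the counter value preceding $c$ is an original solution.

A cycle would have to stay within one sign, so its counter would take every value. One of these values is a solution, and no edge within that sign leaves a vertex with this counter. Hence there are no cycles. Subdividing every edge gives the two-coloring. $\square$

### A.2 A map whose long orbits reveal a solution

Fix an instance from Lemma A.1, with known source $o$. Name each vertex $v$ by a string $\langle v\rangle\in\{-1,1\}^m$, and now let $N=2^m\ge4$. Let $\mathcal V$ be the set of non-isolated vertices.

**Lemma A.2.** *There are an absolute constant $\Lambda$ and a $\Lambda$-Lipschitz map $f$ from $[-1,1]^{3m}$ to itself, computable in polynomial time from the instance, with the following property. If*

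$$\|z_{k+1}-f(z_k)\|\le1/200\qquad\text{for }0\le k<5N,$$

*then a solution can be computed from $z_{5N}$ in polynomial time.*

**Proof.** We define the dynamics on a cone over the graph, embed the cone in the cube, and add a memory register.

*The cone.* View the graph as a union of paths with edges of length one. Points on different paths are at infinite distance. For a point $p$, let $p\oplus t$ be the result of moving a signed distance $t$ along its path, stopping at the endpoints. Define $e(p)\in[0,1]^{\mathcal V}$ by

$$e(p)_v=\operatorname{clip}\bigl(2-2\operatorname{dist}(p,v)\bigr).$$

Let $\mathcal K$ be the set of vectors in $[0,1]^{\mathcal V}$ whose support is contained in an edge. Every nonzero $w\in\mathcal K$ can be written uniquely as $\rho\,e(p)$. We call $\rho=\|w\|$ its *height* and $p$ its *position*.

If $\|e(p)-e(p')\|<1$, then $\operatorname{dist}(p,p')\le\|e(p)-e(p')\|$. To see this, take a vertex $v$ with $e(p)_v=1$. Then $\operatorname{dist}(p',v)<1$. If both points lie on one edge $uv$, the fraction of the way from $u$ to $v$ is $(1+e_v-e_u)/2$, which gives the claim. Otherwise they lie on opposite sides of $v$. The coordinates of the two neighbors of $v$ then bound each of their distances to $v$ by $\|e(p)-e(p')\|/2$.

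For $w=\rho e(p)$ and $w'=\rho'e(p')$, we have $|\rho-\rho'|\le\|w-w'\|$ and $\rho\|e(p)-e(p')\|\le2\|w-w'\|$. Hence

$$\rho\ge\tfrac1{10}\ \text{ and }\ \|w-w'\|<\tfrac1{20}\quad\Longrightarrow\quad\operatorname{dist}(p,p')\le20\|w-w'\|.\tag{7}$$

*The dynamics.* Write $\operatorname{ramp}_a(\rho)=\operatorname{clip}(5(\rho-a))$. Define $\phi:\mathcal K\to\mathcal K$ by

$$\phi(\rho e(p))=\begin{cases}\max\{1-\operatorname{ramp}_{0.2}(\rho),\ e(p)_o\}\cdot e(o),&\rho\le0.4,\\[2pt] \max\{\operatorname{ramp}_{0.4}(\rho),\ e(p)_o\}\cdot e\bigl(p\oplus(2\operatorname{ramp}_{0.6}(\rho)-1)\bigr),&\rho\ge0.4.\end{cases}$$

Thus low points return to $o$, points of middle height move backward, and high points move forward.

The two formulas agree at $\rho=0.4$, because $e(p)_o>0$ implies $p\oplus(-1)=o$. The map equals $e(o)$ whenever $\rho\le0.2$. On each path it is $O(1)$-Lipschitz in $(\rho,p)$. By (7), it is therefore $O(1)$-Lipschitz on $\mathcal K$.

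*The embedding.* Write $z=(z^0,z^1,y)$, with three blocks of length $m$. For $w\in\mathcal K$, let block $c\in\{0,1\}$ of $\operatorname{Enc}(w)$ be $\sum_v w_v\langle v\rangle$, summed over vertices of color $c$. Conversely, for a vertex $v$ of color $c$, put

$$a_v=\max\Bigl\{0,\ \min_i\langle v\rangle_i\,z^c_i\Bigr\},\qquad \operatorname{Dec}(z)_v=\max\Bigl\{0,\ a_v-\max_u a_u\Bigr\}.$$

Here $u$ ranges over vertices distinct from $v$ and not adjacent to it, and an empty maximum is zero.

At most one vertex of each color has $a_v>0$. If two such vertices are not adjacent, at most one of them survives in $\operatorname{Dec}(z)$. So $\operatorname{Dec}$ takes values in $\mathcal K$. Both maps are $2$-Lipschitz and efficiently computable in sparse form, and $\operatorname{Dec}\circ\operatorname{Enc}$ is the identity.

With $w=\operatorname{Dec}(z)$, define

$$f(z)=\Bigl(\operatorname{Enc}(\phi(w)),\ \ \operatorname{proj}_{[-1,1]^m}\Bigl(2y+10\sum_{s}w_s\langle s\rangle\Bigr)\Bigr),$$

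where $s$ ranges over the sources other than $o$. At most one term of this sum is nonzero. So $f$ is $O(1)$-Lipschitz and computable in polynomial time.

*Long orbits.* Let $w_k=\operatorname{Dec}(z_k)$, with height $\rho_k$ and position $p_k$. Then $\|w_{k+1}-\phi(w_k)\|\le1/100$. By (7), whenever $\rho_{k+1}\ge0.1$, the position $p_{k+1}$ is within $1/5$ of the position of $\phi(w_k)$.

We first show that leaving the middle heights is irreversible. If $\rho_k\ge0.6$, then $\phi(w_k)$ has height one, so all later heights are at least $0.99$. If $\rho_k\le0.4$, then $\phi(w_k)$ is a multiple of $e(o)$. In that case either $\rho_{k+1}\le0.2$, or $p_{k+1}$ is within $1/5$ of $o$. Either way, $\phi(w_{k+1})$ has height one. So $\rho_k\notin(0.4,0.6)$ implies $\rho_j\ge0.99$ for all $j\ge k+2$.

*Case 1: $\rho_k\notin(0.4,0.6)$ for some $k\le2N+1$.* From step $2N+3$ on, the position moves forward along one path. Its distance $D_j$ to the sink of that path satisfies

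$$D_{j+1}\le\max\{D_j-1,0\}+1/5.$$

After $2N$ further steps, this distance is at most $1/5$ and remains so. The sink therefore lies in the support of $w_{5N}$, and it is a solution.

*Case 2: $\rho_k\in(0.4,0.6)$ for all $k\le2N+1$.* The position moves backward along one path. By the same estimate, $p_{2N}$ is within $1/5$ of its source $s$. If $s=o$, then $\rho_{2N+1}\ge0.99$, a contradiction. So $s$ is a solution, and its weight in $w_{2N}$ exceeds $0.4$. The register of $f(z_{2N})$ is then exactly $\langle s\rangle$.

It remains to show that the register keeps this value. Let $U$ be the union of the paths of $s$ and $o$. The vector $\phi(w_{2N})$ is supported in $U$. If $\phi(w_k)$ is supported in $U$, then $w_{k+1}$ is either supported in $U$ or has height at most $1/100$. In both cases $\phi(w_{k+1})$ is supported in $U$.

Hence, from step $2N$ on, no source other than $s$ and $o$ has weight above $1/100$. Since $2(1-1/200)-1/10>1$, induction shows that the register of $f(z_k)$ equals $\langle s\rangle$ for all $2N\le k<5N$. The signs of the register of $z_{5N}$ therefore name $s$.

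The decoder tests the at most two vertices in the support of $w_{5N}$ and the vertex named by the register. One of them is a solution. $\square$

### A.3 Proof of Theorem 3.4

Rescale the map of Lemma A.2 to $[0,1]^D$, where $D=3m$. The allowed error becomes $1/400$. Fix an integer constant $Q\ge400(\Lambda+1)$, and put $\xi=1/(8Q)$.

Given a $\xi$-run, replace entries at most $\xi$ by $0$, and entries at least $1-\xi$ by $1$. Each $\ell_\tau$ changes by at most $\xi$. After this rounding,

$$\ell_\tau\ge2\xi\ \Rightarrow\ u_\tau=1,\qquad \ell_\tau\le-2\xi\ \Rightarrow\ u_\tau=0.$$

We regard each $\ell_\tau$ as a gate, and call a value *Boolean* if it is $0$ or $1$.

**Gates.** The affine functions

$$(a+b-\tfrac32)/4,\qquad(a+b-\tfrac12)/4,\qquad(\tfrac12-a)/2$$

implement AND, OR and NOT on Boolean inputs. In addition, AND outputs $0$ if either input is $0$, and OR outputs $1$ if either input is $1$, whatever the other input is.

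The pair of gates $(a-\frac13)/2$ and $(a-\frac23)/2$ *purifies* a value $a$. At least one output is Boolean, and both equal $a$ if $a$ is Boolean. A complete binary tree of such pairs therefore produces copies of which at most one is not Boolean.

**A circuit for $f$.** A point $z\in[0,1]^D$ is represented by $DQ$ values in $[0,1]$. Coordinate $z_i$ is the average of the $Q$ values in group $i$. The circuit has four stages.

1. For each $i\in[D]$ and $q\in[Q]$, apply the gate $\frac12\bigl(z_i-(q-\frac12)/Q\bigr)$. It outputs $1$ if $z_i\ge q/Q$, and $0$ if $z_i\le(q-1)/Q$. For each $i$, at most one gate falls under neither rule.

2. Purify each output into $J$ copies, where $J$ is the least power of two exceeding $2D$. Call a copy index *good* if all $DQ$ values with that index are Boolean. At most $D$ indices are not good. Each good index represents a grid point $z'$ with $\|z'-z\|\le1/Q$.

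3. For each copy index, apply a polynomial-size Boolean circuit that computes the bits $\mathbf 1[f_i(z')\ge q/Q]$.

4. For each $(i,q)$, take the majority over the $J$ copies, using a polynomial-size circuit of AND and OR gates.

If more than half the inputs of a majority circuit equal $1$, its output is $1$ regardless of the other inputs. Indeed, every gate that evaluates to $1$ when the other inputs are set to $0$ also has value $1$ in the run. The symmetric statement holds for $0$.

Consequently, output $(i,q)$ is $1$ if $q/Q\le f_i(z)-\Lambda/Q$, and is $0$ if $q/Q>f_i(z)+\Lambda/Q$. The outputs therefore represent a point within $(\Lambda+1)/Q\le1/400$ of $f(z)$.

**The periodic system.** Let $M$ be the number of gates. List them in reverse topological order, with the $DQ$ output gates first. Repeat this block periodically, and let the first-stage gates of each block read the output gates of the next block. Every gate then reads entries between $1$ and $M-1$ positions later. The coefficient bound of Definition 3.3 holds for every gate above.

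Take $T=5NM$. In any $\xi$-run of length $T$, the rounded outputs of blocks $5N+1,\,5N,\,\dots,\,1$ represent an approximate orbit of $f$ with $5N$ steps and error at most $1/400$. Its last point is determined by the first $M$ entries of the run. By Lemmas A.2 and A.1, these entries yield a solution of the original End-of-Line instance in polynomial time. $\square$
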